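# Tractability of smallest explanations under constraints

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Research highlight 1: a dichotomy for finding a minimum-cardinality abductive explanation of a constrained threshold classifier, over every finite domain. Weighted matching solves all tractable cases.
- Research highlight 2: a corresponding dichotomy for contrastive explanations, with a different boundary.

**Abstract**

A smallest explanation of a decision of a linear classifier is easy to find when features vary independently. We determine what happens when they are subject to constraints. For every finite language of cost functions and constraints over a finite domain, closed under fixing arguments, finding a minimum-cardinality abductive explanation is either polynomial-time or NP-hard. Apart from the ability to check an explanation, tractability depends on two decidable conditions: the language must be *rectangle-modular* and its *dimension* must be at most two. For rectangle-modular languages, the score guaranteed by a set of features is a weighted coverage function, and in dimension two this function can be optimised by matching. For contrastive explanations, in languages containing equality, the boundary lies at dimension one. Thus a smallest abductive explanation can be easy to find when a smallest contrastive explanation is not.

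*Keywords:* explanations, tractability, weighted constraint satisfaction, matching

## 1. Introduction: Smallest explanations when features are constrained

A formal explanation of a decision is a set of feature values which by themselves guarantee that decision [1, 2]. Short explanations are easier to use, and for linear classifiers a shortest one can be found by sorting [3, 4]. This presumes that features vary independently. In practice they are linked by constraints, and ignoring these can make explanations longer than necessary [5, 6, 7]. We ask which combinations of score functions and constraints allow a smallest explanation to be found in polynomial time.

The features $\mathcal A=\{1,\dots,n\}$ take values in a finite domain $D$. A threshold classifier has an objective function $f:D^n\to\mathbb Q\cup\{\infty\}$ and accepts $\mathbf x$ when $f(\mathbf x)>t$. As in [5], constraints are incorporated by giving impossible vectors the value $\infty$. The other vectors are *feasible*. For a feasible input $\mathbf a$, the score guaranteed by $S\subseteq\mathcal A$ is

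$$m(S)=\min\{f(\mathbf x): x_i=a_i\text{ for all }i\in S\}.$$

**Definition 1.** Suppose $t<f(\mathbf a)<\infty$. An *abductive explanation* (AXp) is a subset-minimal set $S$ with $m(S)>t$. A *contrastive explanation* (CXp) is a subset-minimal set $X$ with $m(\mathcal A\setminus X)\le t$.

**Example 1.** A lender scores an application by a weighted sum of boolean facts. Each feature is a document recording $d$ facts, and documents recording the same fact must agree. A smallest AXp is a smallest set of documents justifying the decision. Suppose that all facts are true and all are needed. Then finding it is trivial for $d=1$, is the minimum edge cover problem for $d=2$, and includes three-dimensional matching for $d=3$.

Cooper and Marques-Silva [5] proved a dichotomy for finding *one* AXp or CXp, with or without constraints, and showed that the two problems have the same tractable languages. For *smallest* explanations they considered unconstrained classifiers. They showed that modular functions (sums of unary functions) are tractable. They proved hardness for non-modular languages in two settings: $\{0,1\}$-valued functions over boolean domains, and languages containing all unary functions.

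Other work on constraints [6, 7] and on additive models [8, 9] treats families of models or structural restrictions, rather than classifying languages. The closest classification in spirit is that of Bulatov and Marx for constraint satisfaction with global cardinality constraints [10]. There, two crossing equivalence relations already cause hardness, whereas Example 1 with $d=2$ has such relations and is tractable.

We show that Example 1 is typical of all languages. Two properties matter. *Rectangle-modularity* says that groups of features which can vary independently contribute additively, even when they interact through other features. The *dimension* counts the separately useful pieces of information that one feature can share with others. Provided that $m(S)$ is computable in polynomial time, the classification is as follows.

| Language | Smallest AXp | Smallest CXp |
|---|---|---|
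| rectangle-modular, dimension $\le1$ | polynomial | polynomial |
| rectangle-modular, dimension $2$ | polynomial | NP-hard |
| rectangle-modular, dimension $\ge3$ | NP-hard | NP-hard |
| not rectangle-modular | NP-hard | NP-hard |

Nothing is assumed about the size of the domain or the availability of unary functions. The hardness results for CXp's assume that equality is an allowed constraint.

Section 2 gives the definitions and Section 3 describes the function $m$ for rectangle-modular languages. Sections 4 and 5 contain the algorithm and the hardness proofs, which are combined in Section 6. Section 7 treats contrastive explanations.

## 2. Definitions

A *cost function* is a map $\varphi:D^r\to\mathbb Q\cup\{\infty\}$, and its *domain* is the set of tuples on which it is finite. We identify a relation, or *constraint*, with the $\{0,\infty\}$-valued function having that domain.

Throughout, a *language* $\mathcal L$ is a finite set of cost functions closed under fixing arguments to constants. An objective function over $\mathcal L$ is a sum of functions from $\mathcal L$ applied to lists of features. Terms may be repeated, as may features within a list. By scaling, we assume that all finite values and thresholds are integers.

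$\mathrm{MinCardAXp}(\mathcal L)$ is the problem of finding a smallest AXp, given $f$, $\mathbf a$ and $t$. $\mathrm{MinCardCXp}(\mathcal L)$ asks for a smallest CXp, or a report that there is none. Negative decisions are covered by negating all finite values and replacing $t$ by $-t-1$. As in [5], reductions are polynomial-time Turing reductions.

Let $\mathrm{Eval}(\mathcal L)$ be the problem of computing $\min f$, given $f$ and a feasible vector. One call to it computes $m(S)$. We rely on the following theorem [11, 12, 13]: for every finite set of cost functions over a finite domain, minimising a sum of these functions is either polynomial-time or NP-hard.

**Proposition 1.** *$\mathrm{Eval}(\mathcal L)$ is in FP or is NP-hard. It reduces to both $\mathrm{MinCardAXp}(\mathcal L)$ and $\mathrm{MinCardCXp}(\mathcal L)$.*

*Proof.* For each $\varphi\in\mathcal L$ and each tuple $c$ in its domain, define $\varphi_c$ over $D\times D$ as follows: $\varphi_c((p_1,x_1),\dots,(p_r,x_r))$ is $\varphi(x)$ if $p=c$, and $\infty$ otherwise. A pair $(f,\mathbf a)$ gives a sum of these functions with the same minimum. Conversely, such a sum either prescribes two different first coordinates for some variable, and has minimum $\infty$, or arises from a pair $(f,\mathbf a)$. The quoted theorem therefore applies.

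For $t<f(\mathbf a)$, we have $\min f>t$ iff the empty set is an AXp, iff there is no CXp. Varying $t$ determines $\min f$. □

Let $\mathcal L^+$ consist of $\mathcal L$, the domains of its functions, the equality relation, and the one-element unary relations.

**Lemma 1.** *$\mathrm{MinCardAXp}(\mathcal L^+)$ reduces to $\mathrm{MinCardAXp}(\mathcal L)$. The same holds for CXp's if $\mathcal L$ contains equality.*

*Proof.* For AXp's, features constrained to be equal can be merged, since fixing one fixes them all. A feature confined to one value belongs to no explanation and can be replaced by that value.

Now write $f=f_0+f_1$, where $f_0$ is over $\mathcal L$ and $f_1$ is a sum of domains of functions in $\mathcal L$. Let $h$ be the sum of those functions themselves, with finite values bounded in absolute value by $H$. Then $f(\mathbf x)>t$ iff $(2H+1)f_0(\mathbf x)+h(\mathbf x)>(2H+1)t+H$. □

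We use a standard notion of expressibility (see [14]). A function is *expressible* if it is obtained from a sum over $\mathcal L^+$, called a *gadget*, by minimising over some *auxiliary* variables. A relation is *definable* if it is the domain of an expressible function. Replacing each term of the gadget by its domain gives its *constraint version*, which expresses this relation. Definable relations are closed under conjunction, projection and fixing arguments.

When a gadget is inserted into a classifier, its auxiliary variables become features and may be used in explanations. This is the main difficulty in the hardness proofs.

**Definition 2.** $\mathcal L$ is *rectangle-modular* if every expressible function $\psi(y,z)$, where $y,z$ are tuples of variables, satisfies

$$\psi(b,c)+\psi(b',c')=\psi(b,c')+\psi(b',c)\tag{1}$$

whenever these four values are finite.

**Definition 3.** A *frame of size $d\ge1$* consists of an expressible unary function $u$ with domain $P$, an element $a\in P$, and definable equivalence relations $\theta_1,\dots,\theta_d$ on $P$, with the following property. The minimum of $u$ over the intersection of the $d$ classes containing $a$ strictly decreases when any one class is left out, an empty intersection being $P$. The *dimension* of $\mathcal L$ is the largest size of a frame, or $0$ if there is none.

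Replacing two relations of a frame by their intersection gives a frame of size $d-1$.

**Example 2.** The language $\mathcal L_d$ of Example 1 has $D=\{0,1\}^d$. It consists of the functions $\pm x[p]$, where $x[p]$ is the $p$th bit of $x$, the constraints $x[p]=y[q]$ and $x=y$, and their restrictions.

An expressible function is affine in the bits of its arguments, on a domain defined by equating or fixing bits. Hence $\mathcal L_d$ is rectangle-modular, and $\mathrm{Eval}(\mathcal L_d)\in\mathrm{FP}$. By reflexivity, a definable equivalence relation is agreement on some set of bits. Each relation of a frame needs a bit used by no other, so the dimension is at most $d$. It equals $d$: take $u(x)=\sum_p x[p]$, $a=(1,\dots,1)$, and one relation for each bit.

**Example 3.** Consider boolean linear classifiers with non-negative weights. With exclusion constraints $\neg(x\wedge y)$ the language is rectangle-modular, since an auxiliary variable can be set to $0$ unless it is equated to an argument or a constant. With implications it is not, since $\min\{s: y\to s,\ z\to s\}=y\vee z$.

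## 3. The structure of rectangle-modular classifiers

We say that $\mathcal L$ has *common minimisers* if, for every expressible $\chi(y,s)$, any two functions $\chi(b,\cdot)$ and $\chi(b',\cdot)$ which are finite at a common point attain their minima at a common point. Here $y$ and $s$ are tuples.

**Lemma 2.** *If $\chi,b,b'$ violate this condition, then $\psi(y,z)=\min_s(\chi(y,s)+\chi(z,s))$ violates (1) on $\{b,b'\}^2$. In particular, rectangle-modular languages have common minimisers.*

*Proof.* The value $\psi(b,b')=\psi(b',b)$ is finite and strictly exceeds $\min\chi(b,\cdot)+\min\chi(b',\cdot)=\frac12(\psi(b,b)+\psi(b',b'))$. □

For the rest of this section, $\mathcal L$ is rectangle-modular. Let $f$ be expressible, with domain $\Omega$. The definable equivalence relations on $\Omega$ are closed under intersection $\wedge$ and join $\vee$, since a join is a finite composition. For such a relation $\alpha$, put

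$$f^\alpha(x)=\min\{f(x'):x'\mathrel\alpha x\}.$$

This function is again expressible, with domain $\Omega$.

**Lemma 3.** *For definable equivalence relations $\alpha,\beta$ on $\Omega$:*

*(i) $(f^\alpha)^\beta=f^{\alpha\vee\beta}$;*

*(ii) $f^{\alpha\wedge\beta}+f^{\alpha\vee\beta}=f^\alpha+f^\beta$.*

*Proof.* (i) Let $\chi(x,z)=f(z)$ if $x\mathrel\beta y\mathrel\alpha z$ for some $y$, and $\infty$ otherwise. Then $H=(f^\alpha)^\beta$ satisfies $H(x)=\min\chi(x,\cdot)$.

If $x\mathrel\alpha x'$, then $\chi(x,\cdot)$ and $\chi(x',\cdot)$ are both finite at $x$. They have a common minimiser $z$, so $H(x)=f(z)=H(x')$. Thus $H$ is constant on $\alpha$-classes as well as on $\beta$-classes, and hence on the classes of $\alpha\vee\beta$. Since $f^{\alpha\vee\beta}\le H\le f$, the identity follows.

(ii) Let $\psi(y,z)=\min\{f(x):x\mathrel\alpha y,\ x\mathrel\beta z\}$. Then $\min\psi(y,\cdot)=f^\alpha(y)$. If $y\mathrel\beta y'$, then

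$$\psi(y,y)=f^{\alpha\wedge\beta}(y),\qquad\psi(y',y)=f^{\alpha\wedge\beta}(y').$$

So $\psi(y,\cdot)$ and $\psi(y',\cdot)$ have a common minimiser $c$. Equation (1) on $\{y,y'\}\times\{y,c\}$ shows that $h=f^{\alpha\wedge\beta}-f^\alpha$ is constant on $\beta$-classes. Minimising $f^{\alpha\wedge\beta}=f^\alpha+h$ over each $\beta$-class and using (i) gives $f^\beta=f^{\alpha\vee\beta}+h$. □

Write $\theta'_j=\bigwedge_{k\ne j}\theta_k$. By (ii), the condition defining a frame is equivalent to

$$u^{\theta_j}(a)>u^{\theta_j\vee\theta'_j}(a)\qquad(j=1,\dots,d).\tag{2}$$

**Proposition 2.** *Let $\mathcal L$ be rectangle-modular of dimension $d$. For every objective function $f$ and feasible $\mathbf a$, there is a family $\mathcal H$ of non-empty subsets of $\mathcal A$, with weights $w_T>0$, such that*

$$m(S)=f(\mathbf a)-\sum_{T\in\mathcal H,\ T\cap S=\emptyset}w_T\qquad(S\subseteq\mathcal A).\tag{3}$$

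*The members of $\mathcal H$ containing any given feature can be partitioned into at most $d$ chains under inclusion. In particular, $|\mathcal H|\le dn^2$.*

*Proof.* Put $\mu(\alpha)=f^\alpha(\mathbf a)$. Applying Lemma 3 to $f^\gamma$ gives

$$\mu(\gamma\vee(\alpha\wedge\beta))+\mu(\gamma\vee\alpha\vee\beta)=\mu(\gamma\vee\alpha)+\mu(\gamma\vee\beta).\tag{4}$$

Let $\eta_i$ relate the feasible vectors which agree on feature $i$. Put $\eta_S=\bigwedge_{i\in S}\eta_i$ and $\rho_T=\bigvee_{i\in T}\eta_i$, where $\eta_\emptyset=\Omega^2$ and $\rho_\emptyset$ is equality. Define

$$\Delta(S,T)=\mu(\rho_T)-\mu(\rho_T\vee\eta_S)\ \ge 0.$$

Taking $\gamma=\rho_T$, $\alpha=\eta_S$ and $\beta=\eta_i$ in (4) yields

$$\Delta(S,T)=\Delta(S\cup\{i\},T)+\Delta(S,T\cup\{i\}).$$

Set $w_T=\Delta(\mathcal A\setminus T,T)$, so that $w_\emptyset=0$, and let $\mathcal H=\{T:w_T>0\}$. Applying the recurrence for each $i\notin S$ in turn to $\Delta(S,\emptyset)=f(\mathbf a)-m(S)$ gives (3).

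Now let $T_1,\dots,T_e\in\mathcal H$ be pairwise incomparable sets containing a feature $i$, and put $\theta_j=\rho_{T_j}$. For $k\ne j$, the set $T_k$ has an element outside $T_j$, so $\theta_k\supseteq\eta_{\mathcal A\setminus T_j}$. Consequently

$$\mu(\theta_j)-\mu(\theta_j\vee\theta_j')\ge w_{T_j}>0.$$

Each $\theta_j$ contains $\eta_i$, and so induces a definable equivalence relation on the feasible values of feature $i$. By (2), these relations form a frame with $a_i$ and $u(b)=\min\{f(\mathbf x):x_i=b\}$. Hence $e\le d$, and Dilworth's theorem gives the chains. Each chain has at most $n$ members. □

Equation (3) says that $m(S)-m(\emptyset)$ is the total weight of the sets met by $S$. Functions of this form are called coverage functions. Chakrabarty and Huang [15] showed that sparse ones can be reconstructed from their values. We include the short argument.

**Proposition 3.** *The family $\mathcal H$ and its weights can be computed in polynomial time with an oracle for $\mathrm{Eval}(\mathcal L)$.*

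*Proof.* Write $[j]=\{1,\dots,j\}$. For non-empty $U\subseteq[j]$, let $w^j_U$ be the total weight of the sets $T\in\mathcal H$ with $T\cap[j]=U$. By (3),

$$\sum_{\emptyset\ne U\subseteq X}w^j_U=m([j])-m([j]\setminus X)\qquad(X\subseteq[j]).$$

At most $dn^2$ of the numbers $w^j_U$ are non-zero. Moreover, $w^j_U>0$ implies that $U=\{j\}$ or $w^{j-1}_{U\setminus\{j\}}>0$. Given $w^{j-1}$, there are thus at most $2dn^2+1$ candidates for the support of $w^j$. The displayed equation determines their weights in order of increasing size. Finally, $w^n=w$. □

## 4. Tractability of finding a smallest abductive explanation

In dimension two, choosing a feature amounts to choosing two chains of sets together. The following construction is in the spirit of the reduction of gammoid parity to matching by Tong, Lawler and Vazirani [16].

**Proposition 4.** *If $\mathcal L$ is rectangle-modular of dimension at most two, then $\mathrm{MinCardAXp}(\mathcal L)$ reduces to $\mathrm{Eval}(\mathcal L)$.*

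*Proof.* Compute $\mathcal H$ and its weights. It suffices to find, for each $k\le n$, a set $S$ of size $k$ maximising the weight of the sets it meets.

Build a graph with vertices $i',i''$ for each feature $i$, vertices $T^-,T^+$ for each $T\in\mathcal H$, and $2k$ sinks. Its edges are:

- $i'i''$ and $T^-T^+$, of weight $0$;
- $i'T^-$ and $i''T^-$ for $i\in T$, of weight $w_T$;
- $U^+T^-$ for $U\subsetneq T$, of weight $w_T$;
- edges of weight $0$ from every sink to every $i'$, $i''$ and $T^+$.

Apart from the edges $i'i''$, every edge joins one of the $2n+|\mathcal H|$ vertices $i',i'',T^+$ to one of the other $2k+|\mathcal H|$ vertices. A perfect matching therefore contains exactly $n-k$ edges $i'i''$. Let $S$ consist of the remaining $k$ features.

Suppose that $T^-$ is matched by an edge of positive weight. Its partner either belongs to a feature in $S\cap T$, or is $U^+$ for some $U\subsetneq T$. In the latter case $U^-$ is also matched by an edge of positive weight. By induction on $|T|$, the set $S$ meets $T$. So the weight of the matching is at most that of the sets met by $S$.

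Conversely, let $|S|=k$. By Proposition 2, the sets met by $S$ are covered by $2k$ chains, one for each of $i'$ and $i''$ with $i\in S$, whose members contain $i$. Delete repetitions to make the chains disjoint. For the chain $T_1\subset\dots\subset T_r$ of $i'$, take the edges

$$i'T_1^-,\quad T_1^+T_2^-,\quad\dots,\quad T_{r-1}^+T_r^-,$$

and match $T_r^+$ to a sink. If the chain is empty, match $i'$ to a sink. Treat $i''$ likewise, and complete the matching with edges of the first kind. Its weight is exactly that of the sets met by $S$.

A maximum-weight perfect matching, which can be found in polynomial time [17], thus gives an optimal $S$. □

## 5. Intractable languages

By Lemma 1 we may build classifiers over $\mathcal L^+$. Every copy of a gadget has its own auxiliary features.

### 5.1. Dimension at least three

**Proposition 5.** *If $\mathcal L$ is rectangle-modular of dimension at least three, then $\mathrm{MinCardAXp}(\mathcal L)$ is NP-hard.*

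*Proof.* Take a frame $(u,a,\theta_1,\theta_2,\theta_3)$, and let $a_j$ minimise $u$ on the $\theta_j$-class of $a$. By (2) and Lemma 3(i), there are $b_j,c_j$ with

$$a\mathrel{\theta'_j}b_j\mathrel{\theta_j}c_j\qquad\text{and}\qquad u(c_j)<u(a_j).$$

We reduce from Three-Dimensional Matching [18]. Let $E\subseteq V_1\times V_2\times V_3$, where the $V_j$ are disjoint sets of size $k$ and every vertex lies in a triple. Introduce features $x_e$ for the triples and $y_v$ for the vertices. The objective $f$ consists of a gadget for each $u(y_v)$ and a gadget for each constraint $x_e\mathrel{\theta_j}y_v$ with $v\in e\cap V_j$. In $\mathbf a$, set $x_e=a$, set $y_v=a_j$ for $v\in V_j$, and give the auxiliary features optimal values. Let $t=f(\mathbf a)-1$.

Fixing the features $x_e$ of a perfect matching confines each $y_v$, $v\in V_j$, to the $\theta_j$-class of $a$. This guarantees the score $f(\mathbf a)$, so there is an AXp of size at most $k$.

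Conversely, let $S$ be an AXp of size at most $k$. Associate the triple $e$ with $x_e$ and with the auxiliary features of its three constraints. Associate some triple containing $v$ with $y_v$ and with the auxiliary features of $u(y_v)$.

Suppose that the triples associated with $S$ miss a vertex $v\in V_j$. Change $y_v$ to $c_j$, change $x_e$ to $b_j$ for every $e\ni v$, and re-optimise the gadgets on these features. No feature of $S$ changes, all constraints remain satisfied, and $f$ decreases. This is a contradiction. Hence at most $k$ triples cover all $3k$ vertices, and they form a perfect matching. □

### 5.2. Languages which are not rectangle-modular

We need two lemmas. The first limits the dependence that fixing features can create between independent variables.

**Lemma 4.** *Suppose that $\mathcal L$ has common minimisers. Let $R(y,z,s)$ be a definable relation whose projection on $(y,z)$ is a product $B\times C$. Let $u$ and $v$ be expressible and finite on $B$ and $C$ respectively. Then every non-empty set $R_{s_0}=\{(y,z):R(y,z,s_0)\}$ contains a point minimising both $u(y)$ and $v(z)$ over $R_{s_0}$.*

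*Proof.* By restricting $R$, we may assume that $B$ and $C$ are the projections of $R_{s_0}$. Let $b$ minimise $u$ on $B$, let $c$ minimise $v$ on $C$, and choose $s_1$ with $R(b,c,s_1)$. For an integer $K>\max_Bu-\min_Bu$, define

$$\chi(s,y)=u(y)+K\min\{v(z):R(y,z,s)\}.$$

Both $\chi(s_0,\cdot)$ and $\chi(s_1,\cdot)$ are finite at $b$, so they have a common minimiser $y^*$. Since $\min\chi(s_1,\cdot)=u(b)+Kv(c)$, we have $u(y^*)=u(b)$. Since $c$ occurs in $R_{s_0}$, the choice of $K$ ensures that some $(y^*,z)\in R_{s_0}$ has $v(z)=v(c)$. □

For a matrix $W$, a set of rows $Y$ and a set of columns $Z$, write $W(Y,Z)=\sum_{i\in Y,j\in Z}W_{ij}$. The last part of the next proof is a variant of known reductions to partial vertex cover in bipartite graphs (see [19]).

**Lemma 5.** *Fix integers $I\ne0$ and $g,\ell_1,\ell_2\ge1$. Given a non-negative integer matrix $W$ written in unary, the following problems are NP-hard:*

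*(a) given $h$, maximise $I\cdot W(Y,Z)$ subject to $|Y|=h\ell_1$ and $|Z|=h\ell_2$;*

*(b) given $k$ and $\delta\in\{0,g\}$, maximise $\delta|Y|+I\cdot W(Y,Z)$ subject to $|Y|+|Z|=k$.*

*Proof.* (a) Finding the largest number of edges in a complete bipartite subgraph of a bipartite graph is NP-hard [20]. Given a graph with $h$ vertices on each side, form the matrix with entry $1$ for edges and $-h^2$ for non-edges. Append $h\ell_1$ zero rows and $h\ell_2$ zero columns to obtain $W^0$. The maximum of $W^0(Y,Z)$ over sets of the prescribed sizes is the required number of edges.

Obtain $W$ by adding $2h^2$ to every entry of $\operatorname{sign}(I)W^0$. On sets of these sizes, $I\cdot W(Y,Z)$ differs from $|I|\cdot W^0(Y,Z)$ by a known constant.

(b) If $I>0$, use the same matrix with $\ell_1=\ell_2=1$, $\delta=0$ and $k=2h$. Unless $|Y|=|Z|=h$, we have $|Y||Z|\le h^2-1$. This loses at least $2h^2$ in $W(Y,Z)$, while $W^0$ contributes at most $h^2$. So the optimum is that of (a).

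If $I<0$, we reduce from Clique [18]. Take a graph $(V,E)$ and $4\le q\le|V|$ with $|E|\ge\binom q2$. Let $W$ be $g|V|+1$ times its vertex-edge incidence matrix, and put $\delta=g$ and $k=|V|-q+\binom q2$.

A pair $(Y,Z)$ has value at least $g(|V|-q)$ iff $X=V\setminus Y$ has at most $q$ vertices and contains every edge of $Z$. In that case

$$\binom{|X|}2-|X|\ \ge\ |Z|-|X|\ =\ \binom q2-q.$$

As $q\ge4$, this forces $X$ to be a clique of size $q$. Conversely, such a clique gives a pair of the required value. □

**Proposition 6.** *If $\mathcal L$ is not rectangle-modular, then $\mathrm{MinCardAXp}(\mathcal L)$ is NP-hard.*

*Proof.* **Choosing the interaction.** We distinguish two cases.

- *Case I: $\mathcal L$ does not have common minimisers.* Take $\chi,b,b'$ and $\psi$ as in Lemma 2, with $\chi(b,s_0)$ and $\chi(b',s_0)$ finite. The gadget for $\psi$ consists of two gadgets for $\chi$ sharing the tuple $s$. Put $B=C=\{y:\chi(y,s_0)<\infty\}$.
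- *Case II: $\mathcal L$ has common minimisers.* Take $\psi$ violating (1) on some $\{b,b'\}\times\{c,c'\}$. Put $B=\{y:\psi(y,c),\psi(y,c')<\infty\}$ and $C=\{z:\psi(y,z)<\infty\text{ for all }y\in B\}$.

In both cases $B$ and $C$ are definable, and $\psi$ is finite on $B\times C$ and violates (1) there. Shrink $B$ and $C$ to an inclusion-minimal pair with these properties, and regard $\psi$ as a $B\times C$ matrix.

Two elements of $B$ have the same *type* if their rows differ by a constant. Types in $C$ are defined by columns. By minimality, all elements of a proper definable subset of $B$ have the same type, and likewise for $C$.

Let $u(y)=\sum_{c\in C}\lambda_c\psi(y,c)$, with positive integers $\lambda_c$ chosen so that different rows give different values. Define $v(z)$ symmetrically. Let $y^0$ minimise $u$ on $B$ and $z^0$ minimise $v$ on $C$. Since (1) fails, there are $y^1\in B$ and $z^1\in C$ with

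$$I=\psi(y^1,z^1)-\psi(y^1,z^0)-\psi(y^0,z^1)+\psi(y^0,z^0)\ne0.$$

This number depends only on types, so we may take $y^1$ and $z^1$ to minimise $u$ and $v$ within their types. The rows of $y^0,y^1$ differ, as do the columns of $z^0,z^1$. After multiplying $u$ and $v$ by positive integers, we may therefore assume

$$u(y^1)-u(y^0)=v(z^1)-v(z^0)=g>0.$$

**The objective.** Let $W$ be an $n_1\times n_2$ non-negative integer matrix, and let $L$ be a multiple of $g$ bounding its entries. Introduce tuples of features $y_1,\dots,y_{n_1}$ ranging over $B$ and $z_1,\dots,z_{n_2}$ ranging over $C$. We call them left and right *blocks*. Put

$$G=\sum_{i,j}\Big(W_{ij}\psi(y_i,z_j)+(L-W_{ij})\big(\psi(y_i,z^0)+\psi(y^0,z_j)\big)\Big),$$

$$F=K_1\sum_i u(y_i)+K_2\sum_jv(z_j)+G,$$

where the integers $K_1,K_2$ exceed $\max G-\min G$.

Let $F(Y,Z)$ be the value of $F$ when the blocks indexed by $Y$ and $Z$ equal $y^1$ and $z^1$, and the others equal $y^0$ and $z^0$. Then

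$$F(Y,Z)=F(\emptyset,\emptyset)+A_1|Y|+A_2|Z|+I\cdot W(Y,Z),\tag{5}$$

where $A_1=K_1g+n_2L(\psi(y^1,z^0)-\psi(y^0,z^0))$, and symmetrically for $A_2$. Thus $A_1$ and $A_2$ can be any multiples of $g$ above a polynomial bound.

**The classifier.** Given a budget $k$, let $M=k(\Lambda+1)+1$, where the constant $\Lambda$ bounds the difference between finite values of the gadget for $\psi$. The objective $f$ consists of:

- $M$ copies of the gadget for every occurrence of $\psi$ in $F$, including those in $u$ and $v$;
- one gadget, made of constraints, for each condition $y_i\in B$ and $z_j\in C$;
- $M$ copies of the constraint version of the gadget for $\psi(y_i,z_j)$, for every pair $(i,j)$.

The projection of the feasible vectors on the blocks is $B^{n_1}\times C^{n_2}$.

In $\mathbf a$, all left blocks equal $y^1$ and all right blocks equal $z^1$. For each of the finitely many kinds of gadget, choose feasible auxiliary values once and use them in every copy, including constraint versions. In Case I, choose $s=s_0$.

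For $S\subseteq\mathcal A$, let $R_S$ be the set of block assignments which extend to a feasible vector agreeing with $\mathbf a$ on $S$. If $|S|\le k$, all but at most $k$ gadgets can be optimised freely, so

$$M\min_{R_S}F\ \le\ m(S)\ \le\ M\min_{R_S}F+k\Lambda.$$

For an integer $\tau$, therefore, $m(S)>M\tau-1$ iff $\min_{R_S}F\ge\tau$. By varying $\tau$, an oracle for smallest AXp's computes

$$\mathrm{OPT}=\max_{|S|\le k}\ \min_{R_S}F.$$

**Evaluating a set $S$.** Call a block *restricted* if the projection of $R_S$ on it is a proper subset of $B$ or $C$, as appropriate. Let $Y_S$ and $Z_S$ index the restricted left and right blocks.

*Claim.* If one point of $R_S$ minimises all the terms $u(y_i)$ and $v(z_j)$ over $R_S$, then $\min_{R_S}F=F(Y_S,Z_S)$.

Indeed, by the choice of $K_1,K_2$, every minimiser of $F$ is then such a point. At this point an unrestricted left block has the row of $y^0$. The projection on a restricted left block is a proper definable subset of $B$ containing $y^1$. All its elements have the type of $y^1$, so its minimisers of $u$ have the row of $y^1$. The same holds on the right. As $F$ depends only on these rows and columns, the claim follows.

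In each block, designate a *key* feature which is not constant on $B$, or on $C$. If $S$ consists of the keys of the blocks in $Y$ and $Z$, then $R_S$ is a product and exactly these blocks are restricted. The claim gives $\min_{R_S}F=F(Y,Z)$. Hence

$$\mathrm{OPT}\ \ge\max_{|Y|+|Z|\le k}F(Y,Z).\tag{6}$$

If equality always holds in (6), we are done. For, with $A_1=A_2+\delta$ and $A_2$ sufficiently large, equation (5) shows that computing OPT solves the problem of Lemma 5(b).

**Case I.** Charge to each block its own features and the auxiliary features of gadgets attached only to it. In a gadget on $(y_i,z_j)$, charge the auxiliary features of $\chi(y_i,s)$ to $y_i$ and those of $\chi(z_j,s)$ to $z_j$. The features of $s$ are not charged.

Let $Y,Z$ index the blocks to which $S$ is charged, so that $|Y|+|Z|\le|S|$. Starting from $\mathbf a$, move all other blocks to $y^0$ or $z^0$, keeping $s=s_0$ in the gadgets between blocks. Since $\chi(y^0,s_0)$ and $\chi(z^0,s_0)$ are finite, feasibility can be restored by changing only features charged to the moved blocks. Thus $\min_{R_S}F\le F(Y,Z)$, and equality holds in (6).

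**Case II.** Apply Lemma 4 repeatedly, with $y$ the first few blocks and the sum of their terms, $z$ the next block and its term, and $s$ the features of $S$. This shows that the hypothesis of the claim holds for every $S$. It remains to determine which pairs $(Y_S,Z_S)$ the budget allows.

Link $y_i$ to $z_j$ if $S$ contains an auxiliary feature of a gadget on $(y_i,z_j)$. This divides the blocks, and with them the features of $S$, into connected components. The relation $R_S$ is a product over these components.

A component with $\ell$ blocks contains at least $\ell-1$ features of $S$. Call it *lean* if it contains exactly $\ell-1$ features and all its blocks are restricted. A lean component has $\ell\ge2$, so it has blocks on both sides. Any other component has at most as many restricted blocks as features of $S$.

If no instance of our construction has a lean component, then always $|Y_S|+|Z_S|\le|S|$, and equality holds in (6).

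Otherwise, among the lean components of all instances, choose one with the least number $\ell$ of blocks and, subject to this, the greatest number $\ell_1$ of left blocks. Put $\ell_2=\ell-\ell_1$. These numbers are constants of the reduction. Take $k=h(\ell-1)$.

A component containing $r\ge1$ features has at most $r\ell/(\ell-1)$ restricted blocks, with equality only if it is lean with $\ell$ blocks. Hence $|S|\le k$ implies $|Y_S|+|Z_S|\le h\ell$, and in the case of equality $|Y_S|\le h\ell_1$.

Conversely, all blocks on a side, and all left-right pairs, carry the same kinds of constraints, with at least $M\ge\ell-1$ copies of each kind coming from $\psi$. So the chosen component can be reproduced on any $\ell_1$ left and $\ell_2$ right blocks. Using $h$ disjoint copies, every pair $(Y,Z)$ with $|Y|=h\ell_1$ and $|Z|=h\ell_2$ is obtained from $k$ features.

Let $N=|I|\sum_{i,j}W_{ij}$, and choose $A_1-A_2>N$ and $A_2>(A_1-A_2)n_1+N$. By (5), an optimal $S$ maximises first $|Y_S|+|Z_S|$, then $|Y_S|$, and then $I\cdot W(Y_S,Z_S)$. Computing OPT therefore solves the problem of Lemma 5(a).

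All multiplicities used are polynomially bounded, which completes the proof. □

## 6. A language dichotomy for constrained classifiers

**Theorem 1.** *Let $\mathcal L$ be a finite language of cost functions and constraints over a finite domain, closed under fixing arguments. If $\mathcal L$ is rectangle-modular, has dimension at most two, and $\mathrm{Eval}(\mathcal L)\in\mathrm{FP}$, then $\mathrm{MinCardAXp}(\mathcal L)\in\mathrm{FP}$. Otherwise $\mathrm{MinCardAXp}(\mathcal L)$ is NP-hard.*

*Proof.* Tractability is Proposition 4. Hardness follows from Propositions 1, 5 and 6. □

Although Definitions 2 and 3 refer to infinitely many gadgets, they can be checked effectively.

**Proposition 7.** *Rectangle-modularity is decidable and the dimension is computable. A rectangle-modular language of dimension $d$ has $|D|\ge2^d$.*

*Proof.* Given a gadget violating (1), choose an optimal assignment for each of the four values. Merge variables which agree in all four assignments, separately within $y$, within $z$ and among the auxiliary variables. The four values are unchanged, and at most $3|D|^4$ variables remain. Similarly, using one optimal assignment for each tuple of its domain, a unary or binary expressible function needs at most $|D|^{|D|^2}$ auxiliary variables.

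There are thus finitely many sets of terms to consider. For each, the existence of positive multiplicities giving a violation of (1), or a frame, is a decidable question of linear arithmetic over $\mathbb Q$. Rational multiplicities can be scaled to integers.

For the last statement, take a frame of size $d$. For $J\subseteq\{1,\dots,d\}$, let $b_J$ minimise $u$ on the class of $a$ under $\theta_J=\bigwedge_{k\in J}\theta_k$. If $j\notin J$ and $b_J\mathrel{\theta_j}a$, then Lemma 3(ii) gives

$$u^{\theta_j}(a)=u^{\theta_j\vee\theta_J}(a)\le u^{\theta_j\vee\theta'_j}(a),$$

contradicting (2). So $J=\{j:b_J\mathrel{\theta_j}a\}$, and the $2^d$ elements $b_J$ are distinct. □

In particular, the dimension condition in Theorem 1 is redundant when $|D|\le7$. The language $\mathcal L_3$ shows that it is needed when $|D|=8$.

## 7. Contrastive explanations

**Theorem 2.** *Let $\mathcal L$ be as in Theorem 1. If $\mathcal L$ is rectangle-modular, has dimension at most one, and $\mathrm{Eval}(\mathcal L)\in\mathrm{FP}$, then $\mathrm{MinCardCXp}(\mathcal L)\in\mathrm{FP}$. Otherwise, provided that $\mathcal L$ contains equality, $\mathrm{MinCardCXp}(\mathcal L)$ is NP-hard.*

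*Proof.* By (3), we seek a smallest $X$ with $\sum_{T\subseteq X}w_T\ge f(\mathbf a)-t$. In dimension at most one, any two members of $\mathcal H$ are nested or disjoint. Together with $\mathcal A$ and the singletons, they form a tree. For each node $T$ and each $k$, compute the greatest weight contained in a $k$-element subset of $T$. This is done by distributing $k$ among the children, one child at a time, and adding $w_T$ when $k=|T|$. With Proposition 3, this proves tractability.

For hardness, Proposition 1 deals with $\mathrm{Eval}(\mathcal L)$. In the remaining cases we use equality to count only selected features. Replace each selected feature by $M$ equal copies, where $M$ exceeds the number of unselected features. A CXp of size less than $(k+1)M$ then exists iff $f\le t$ can be reached by changing at most $k$ selected features.

Suppose that $\mathcal L$ is not rectangle-modular. Use the construction of Proposition 6, select the keys, and allow $n_1+n_2-k$ of them to change. Varying $t$ determines the minimum of $F(Y,Z)$ subject to $|Y|+|Z|=k$. With $A_1=A_2-\delta$, this solves the problem of Lemma 5(b) for $-I$.

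Finally, suppose that $\mathcal L$ is rectangle-modular and has a frame $(u,a,\theta_1,\theta_2)$. Restrict it to the $(\theta_1\vee\theta_2)$-class of $a$. Let $a_j$ minimise $u$ on the $\theta_j$-class of $a$. By (2), $g_j=u(a_j)-\min u>0$.

Write $y\sim z$ if $y\mathrel{\theta_1}x\mathrel{\theta_2}z$ for some $x$. By Lemma 3(i), some minimiser $c_1$ of $u$ satisfies $c_1\sim a$. Let $\chi(y,z)$ be $u(z)$ if $y\sim z$, and $\infty$ otherwise. Both $\chi(a,\cdot)$ and $\chi(c_1,\cdot)$ are finite at $a$, so they have a common minimiser $c_2$. Again by Lemma 3(i), $u(c_2)=\min u$. Thus

$$y\sim z\quad\text{for all }(y,z)\in\{a_1,c_1\}\times\{a_2,c_2\}.\tag{7}$$

Given a graph $(V,E)$ and an integer $q$, introduce features $y_v$ for $v\in V$, $z_e$ for $e\in E$, and $x_{vv'}$ for $(v,v')\in V^2$. Impose $y_v\mathrel{\theta_1}x_{vv'}$, and also $x_{vv'}\mathrel{\theta_2}z_e$ when $e=\{v,v'\}\in E$. The objective is

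$$K\sum_vu(y_v)+\sum_eu(z_e),\qquad K=g_2|E|+1.$$

In $\mathbf a$, set $x_{vv'}=a$, $y_v=a_1$ and $z_e=a_2$, with optimal auxiliary values. Select the features $x_{vv'}$ and allow $q|V|$ of them to change.

The value $u(y_v)$ can decrease, by at most $g_1$, only if all $|V|$ features $x_{vv'}$ change. For $e=\{v,v'\}$, the value $u(z_e)$ can decrease, by at most $g_2$, only if both $x_{vv'}$ and $x_{v'v}$ change. A total decrease of at least $Kg_1q+g_2\binom q2$ therefore requires spending the whole budget on $q$ vertices which span $\binom q2$ edges. Conversely, by (7), a clique of size $q$ achieves this decrease: move its vertices to $c_1$ and its edges to $c_2$. This is a reduction from Clique. □

Applying both theorems to Example 2 gives a separation.

**Corollary 1.** *For the language $\mathcal L_2$ over a four-element domain, a smallest AXp can be found in polynomial time, while finding a smallest CXp is NP-hard.*

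By Proposition 7, the two classifications agree on languages with equality over smaller domains.

## 8. Discussion and Conclusion

The unconstrained results of [5] point to modularity as the only source of tractability for smallest explanations, with no difference between abductive and contrastive ones. Under constraints, both conclusions change. Modular scores can become intractable, as with implications between boolean features. The tractable languages extend to those in which each feature carries two pieces of information, and at that level only abductive explanations remain tractable.

The structure theorem also bears on the question in [5] about the complexity of the NP-hard cases. For every rectangle-modular language, Proposition 3 shows that a smallest AXp can be found with polynomially many calls to an NP oracle, even when $\mathrm{Eval}(\mathcal L)$ is NP-hard. These languages therefore do not give $\Sigma_2^{\mathrm P}$-hard problems unless the polynomial hierarchy collapses. We have not determined which of the other constrained languages do.

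It also remains open whether equality is needed in Theorem 2, and how the classification changes for constrained languages which are not closed under fixing arguments.
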